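# Distributed Agreement on Pruned Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether deleting edges from the snapshots of a temporal network can accelerate the continuous-time consensus protocol, and by how much. The snapshots are undirected, independent, and identically distributed, and the deletion is memoryless. We first show that acceleration is possible and find its exact limit. If the pruned network has convergence rate $r$, then the original network has rate at most $\Psi(r)$, where $\Psi$ is explicit. When the number of nodes is unrestricted, $\Psi$ is optimal for every switching period. This holds both for the standard eigenvalue estimate of the rate and for the exact root-mean-square rate. In particular, pruning multiplies the gap (one minus the rate) by at most $1.2984\ldots$, and this constant is sharp. We then prove that, in the activity driven network, keeping only one activated node never improves the eigenvalue estimate. Hence a bound that Ogura, Tagawa, and Masuda obtained for sufficiently fast switching holds for every switching period.

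## I. Introduction

Comparison with a simpler network is one of the basic tools in the convergence analysis of consensus protocols [2]. On a static undirected network, deleting edges cannot increase the algebraic connectivity, so a rate guaranteed for a subgraph is guaranteed for the whole network. Such a principle would be especially useful for random temporal networks, whose rates involve expectations of matrix exponentials that are hard to evaluate [3], [4].

Ogura, Tagawa, and Masuda [1] used a comparison of this kind for the activity driven network [5]. They inactivate all but one of the activated nodes in each snapshot, expecting that this can only delay consensus, and they compute the resulting bound. Their argument requires a sufficiently short switching period. This raises two questions. Can pruning accelerate consensus when switching is not fast, and by how much? Does it ever do so for the pruning used in [1]?

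To our knowledge, neither question has been addressed. Masuda, Klemm, and Eguíluz [6] compare a temporal network with its static aggregate. Later studies of activity driven networks [7], [8] treat discrete-time protocols by perturbation arguments. Edge removal can induce synchronization in switching oscillator networks [9], but the cause there is a bounded interval of stable coupling strengths, which the consensus protocol does not have. Closest in spirit are examples in which extra updates [10] or larger jump rates [11] increase the distance of a Markov chain from equilibrium.

We answer the first question by determining the worst rate of a temporal network whose pruning has a given rate. We find that pruning can widen the gap by nearly $30\%$ and no more. For rapidly converging networks, it can improve the logarithm of the rate by an arbitrarily large factor. The upper bound compares the exponential with a resolvent. Comparison with operator monotone functions is a classical device in interpolation theory (see, e.g., [12]). Our contribution is the optimal form of this comparison, together with unweighted networks that attain it in the limit.

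We then answer the second question in the negative for the eigenvalue estimate used in [1]. We prove a matrix inequality that holds for all parameters of the activity driven network and all switching periods. The proof also gives a closed-form estimate of the gap of this eigenvalue that is accurate within a factor of six.

After fixing notation, we state the problem in Section II. Sections III and IV treat general temporal networks and activity driven networks, respectively. Section V gives numerical values of the optimal bound.

### A. Mathematical Preliminaries

Networks are simple and undirected, with node set $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. The Laplacian of $G$ is $L_G$. We write $e_i$ for a standard basis vector and $\mathbf 1_U$ for the indicator vector of $U\subseteq\mathcal V$. We set $v_U=\mathbf 1_U/\sqrt{|U|}$ and $\Pi=I-v_{\mathcal V}v_{\mathcal V}^\top$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\otimes$ denotes the Kronecker product. For symmetric matrices, $\lambda_{n-1}$ is the second largest eigenvalue, and $A\preceq B$ means that $B-A$ is positive semidefinite. If $0\preceq A\preceq B$, then $A\otimes A\preceq B\otimes B$, and $(B+cI)^{-1}\preceq(A+cI)^{-1}$ for every $c>0$ [13, Ch. V].

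## II. Problem Setting

### A. Consensus Protocol

Let $G_0,G_1,\dots$ be independent copies of a random network $G$, each held for a period $\Delta t>0$. Sampling the protocol $dx/dt=-L(t)x$ at the switching times gives
$$z_{k+1}=e^{-\Delta tL_{G_k}}z_k .$$
Put $W_G(t)=\Pi e^{-tL_G}$, so that $0\preceq W_G(t)\preceq I$. We consider two rates. In both cases, a smaller value means faster convergence.

The first is the *eigenvalue estimate*
$$\gamma(G)=\lambda_{n-1}\bigl(E[e^{-2\Delta tL_G}]\bigr)=\|E[W_G(2\Delta t)]\|.$$
It is the quantity studied in [1], [3], [4], and it satisfies
$$P\Bigl(\sup_{k\ge K}\|\Pi z_k\|^2\ge\epsilon\Bigr)\le\epsilon^{-1}\|\Pi z_0\|^2\gamma(G)^K. \tag{1}$$

The second is the exact *root-mean-square rate*
$$\eta(G)=\lim_{K\to\infty}\max_{\|z_0\|=1}E[\|\Pi z_K\|^2]^{1/(2K)} .$$
With $W=W_G(\Delta t)$, we have the standard relations (cf. [14])
$$\eta(G)=\|E[W\otimes W]\|^{1/2}\ge\|E[W]\|. \tag{2}$$
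Indeed, let $Z=E[W\otimes W]$, and let $\Xi$ be a product of $K$ independent copies of $W$. Then $Z^K=E[\Xi\otimes\Xi]$. Hence $E\|\Xi z_0\|^2\le\sqrt n\,\|Z\|^K$ for unit $z_0$, while $\|Z\|^K\le\sum_iE\|\Xi e_i\|^2$. This gives the equality. The inequality follows from $(E[x^\top Wx])^2\le E[(x^\top Wx)^2]\le\|Z\|$ for unit $x$.

### B. Pruning

**Definition II.1.** A random network $H$ is a *pruning* of $G$ if it has the same nodes as $G$ and is almost surely a subgraph of $G$.

The pruned temporal network consists of independent copies of $H$. Thus the choice of deleted edges may be random and may depend on the current snapshot, but it does not depend on the past or on the states of the nodes.

### C. Difficulty of the Comparison

A pruning satisfies $L_H\preceq L_G$, so the eigenvalues of the two Laplacians are ordered in every realization. However, the matrix exponential does not preserve the order $\preceq$ [13, Ch. V]. The expectations defining $\gamma$ and $\eta$ depend on the eigenvectors of the snapshots as well, so ordering the eigenvalues is not enough.

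## III. General Temporal Networks

In this section, we determine how much pruning can accelerate consensus. For $u\ne0$, define
$$c(u)=\frac{u^2}{e^u-1-u}.$$
On $(0,\infty)$, this function decreases from $2$ to $0$. Let $u_*=1.7932\ldots$ be the positive solution of $c(u)=1$, that is, of $e^u=1+u+u^2$. Writing $c=c(u)$, define for $r\in[0,1]$
$$\psi_u(r)=e^{c-1}\,\frac{u+c-1+e^ur}{(u+c)^2},\qquad \Psi(r)=\inf_{u\ge u_*}\psi_u(r),$$
and set
$$C_*=(1+u_*)^2e^{-u_*}=1.2984\ldots$$
For $u\ge u_*$, the function $\psi_u$ is affine with positive coefficients. The following proposition takes the place of the missing monotonicity of the exponential.

**Proposition III.1.** *If $0\preceq A\preceq B$ and $u\ge u_*$, then $e^{-B}\preceq\psi_u(e^{-A})$.*

*Proof.* We claim that
$$e^{-x}\le\frac{e^{c-1}}{x+c}\le\psi_u(e^{-x})\qquad(x\ge0), \tag{3}$$
and that the second inequality is an equality at $x=0$ and at $x=u$. Given this claim,
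$$e^{-B}\preceq e^{c-1}(B+cI)^{-1}\preceq e^{c-1}(A+cI)^{-1}\preceq\psi_u(e^{-A}).$$

The first inequality in (3) is $x+c\le e^{x+c-1}$. For the second, put $v=u-x$. Direct calculation gives
$$\psi_u(e^{-x})-\frac{e^{c-1}}{x+c}=\frac{e^{c-1}}{(u+c)^2}\Bigl(e^v-1-v-\frac{v^2}{x+c}\Bigr).$$
This vanishes at $v=0$ and at $v=u$. For $v\neq0$, it is nonnegative exactly when $v+c(v)\le u+c(u)$. Now
$$\frac1{v+c(v)}=\frac1v-\frac1{e^v-1}$$
is the mean of the probability density proportional to $e^{-v\tau}$ on $0\le\tau\le1$. This mean is positive, and it decreases in $v$ because its derivative is minus the variance. Since $v\le u$, the claim follows. ∎

We next construct networks that are accelerated by pruning.

**Proposition III.2.** *Let $\Delta t,u,y>0$, $p\in(0,1)$, and $q=1-p$. Define*
$$\Phi=\frac{(q+py)^2}{q+py^2}\exp\Bigl(-\frac{upy^2}{q+py^2}\Bigr).$$
*There is a sequence of random networks $G$ with prunings $H$ along which $\gamma(H)\to q+pe^{-u}$ and $\liminf\gamma(G)\ge\Phi$. There is also such a sequence for $\eta$.*

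*Proof.* Take $t=2\Delta t$ in the case of $\gamma$ and $t=\Delta t$ in the case of $\eta$. Put $r=q+pe^{-u}$. By continuity and a diagonal argument, it suffices to treat rational $p$ and $y$, and to obtain the lower bound $(1-1/N)\Phi$ for each fixed integer $N\ge2$.

*Step 1: the networks.* Let $\ell\to\infty$ through integers for which all the sizes below are integers. The nodes form a core $V_0$ of size $\ell^2$ and layers $V_1,\dots,V_N$ of sizes $|V_j|=\ell y^{2j}$. In each layer, choose a uniformly random subset $X_j$ of size $p|V_j|$, and let $Y_j=V_j\setminus X_j$.

The network $H$ has a clique on $V_0$, on each $X_j$, and on each $Y_j$. In addition, $\lfloor u|X_j|/t\rfloor$ edges, called *links*, join $X_j$ to the core. We place the links so that all their endpoints in the core are distinct and each node of $X_j$ meets at most $\lceil u/t\rceil$ of them.

The network $G$ is obtained from $H$ by completing $U_j=Y_j\cup X_{j+1}$ to a clique for $j=1,\dots,N-1$.

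*Step 2: contraction of the cliques.* We use a time-scale separation of the kind studied in [15], and give the estimate in full. For either network, write $L=L_0+R$, where $L_0$ is the Laplacian of the disjoint cliques and $R$ is that of the links. The links form disjoint stars, so $\|R\|\le\lceil u/t\rceil+1$.

Let $P$ be the orthogonal projection onto $\ker L_0$. Let $\ell_0$ be the smallest clique size, which tends to infinity. Since $L\succeq\ell_0(I-P)$, we have
$$\|(I-P)e^{-\tau L}\|^2\le\ell_0^{-1}\|Le^{-2\tau L}\|\le(\ell_0\tau)^{-1}\qquad(\tau>0).$$
Since $PL_0=0$, we also have
$$\frac d{d\tau}Pe^{-\tau L}=-(PRP)\,Pe^{-\tau L}-PR(I-P)e^{-\tau L}.$$
Variation of constants therefore gives
$$\|e^{-tL}-e^{-tPRP}P\|\le(\ell_0t)^{-1/2}+2\|R\|(t/\ell_0)^{1/2}\to0.$$

The vectors $v_U$, where $U$ ranges over the cliques of $L_0$, form an orthonormal basis of $\ker L_0$. In this basis, $PRP$ has diagonal entries $k_U/|U|$, where $k_U$ is the number of links meeting $U$. The entries involving the core are $O(\ell^{-1/2})$, and all other off-diagonal entries vanish. Moreover, $\|v_{V_0}-v_{\mathcal V}\|\to0$. Hence, in norm and uniformly over all realizations,
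$$\Pi e^{-tL}=\sum_{U\ne V_0}e^{-tk_U/|U|}\,v_Uv_U^\top+o(1). \tag{4}$$

*Step 3: the rate of $G$.* Let $x=N^{-1/2}\sum_{j=1}^Nv_{V_j}$, which is a deterministic unit vector. We have
$$(x^\top v_{U_j})^2=\frac{(q+py)^2}{N(q+py^2)},\qquad \frac{tk_{U_j}}{|U_j|}\to\frac{upy^2}{q+py^2}.$$
Thus (4) gives $\|E[W_G(t)]\|\ge(1-1/N)\Phi-o(1)$. In view of (2), this is the required bound for both rates.

*Step 4: the rate of $H$.* By (4), $W_H(t)=\hat W+o(1)$, where
$$\hat W=\sum_{j=1}^N\bigl(v_{Y_j}v_{Y_j}^\top+e^{-u}v_{X_j}v_{X_j}^\top\bigr).$$
Let $Q=\sum_{j=1}^Nv_{V_j}v_{V_j}^\top$. Then $Q\hat WQ=rQ$ in every realization.

The matrix $E[(I-Q)\hat W(I-Q)]$ vanishes on the core and is block diagonal over the layers. By permutation symmetry, its $j$th block is a multiple of a projection of rank $|V_j|-1$. The trace of each block is at most $2$, so the norm of the matrix is $O(1/\ell)$.

For $k\in\{1,2\}$, put $Z_k=E[\hat W^{\otimes k}]$. Then
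$$\|Z_k^{1/2}Q^{\otimes k}\|^2=r^k,\qquad\|Z_k^{1/2}(I-Q^{\otimes k})\|\to0.$$
For $k=1$, the limit is the estimate just proved. For $k=2$, it follows from that estimate by writing $I-Q\otimes Q=(I-Q)\otimes I+Q\otimes(I-Q)$ and bounding $\hat W\otimes\hat W$ by $\hat W\otimes I$ and by $I\otimes\hat W$, respectively. Consequently $\|Z_k\|\to r^k$. The case $k=1$ gives $\gamma(H)\to r$, and the case $k=2$ gives $\eta(H)\to r$. ∎

The two propositions match, which gives the first main result.

**Theorem III.3.** *Fix $\Delta t>0$. The following statements hold for $\gamma$, and also with $\eta$ in place of $\gamma$.*

1. *Every random network $G$ and every pruning $H$ of $G$ satisfy*
$$\gamma(G)\le\Psi(\gamma(H)),\qquad 1-\gamma(H)\le C_*\,(1-\gamma(G)).$$
2. *For every $r\in(0,1)$, there is a sequence of such pairs, of growing size, along which $\gamma(H)\to r$ and $\gamma(G)\to\Psi(r)$.*
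3. *No constant smaller than $C_*$ is valid in 1) for networks of all sizes.*

*Moreover, $\Psi(r)>r$ for all $r\in(0,1)$, and $\Psi(r)\sim1/(e\log(1/r))$ as $r\to0$.*

*Proof.* 1) Fix $u\ge u_*$ and write $\psi_u(r)=\alpha_0+\alpha_1r$. Proposition III.1 gives
$$W_G(t)\preceq\alpha_0I+\alpha_1W_H(t)$$
for every $t>0$. Taking expectations at $t=2\Delta t$ yields $\gamma(G)\le\psi_u(\gamma(H))$. Taking Kronecker squares at $t=\Delta t$ and using (2) yields
$$\eta(G)^2\le\alpha_0^2+2\alpha_0\alpha_1\|E[W_H(\Delta t)]\|+\alpha_1^2\eta(H)^2\le\psi_u(\eta(H))^2.$$
The first inequality follows by minimizing over $u$. The second follows from the identity $1-\psi_{u_*}(r)=(1-r)/C_*$.

2) Let $u>u_*$, so that $0<c<1$. Choose $p$, $q=1-p$, and $y$ by
$$\frac qp=\frac{c^2(u+c-1)}{(1-c)(u+c)^2},\qquad y=\frac c{u+c}. \tag{5}$$
The number $q+pe^{-u}$ is continuous in $u$. It tends to $1$ as $u\downarrow u_*$ and to $0$ as $u\to\infty$, so we can choose $u$ to make it equal to $r$.

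The first equation in (5) says that
$$\omega:=\frac qc+\frac p{u+c}=\frac q{c^2}+\frac p{(u+c)^2}.$$
It follows that $q+py=c\omega$, $q+py^2=c^2\omega$, and $upy^2=c^2(1-c)\omega$. Using the equality cases of (3), we obtain
$$\Phi=e^{c-1}\omega=q\psi_u(1)+p\psi_u(e^{-u})=\psi_u(r)\ge\Psi(r).$$
Along the sequence of Proposition III.2, statement 1) gives $\limsup\gamma(G)\le\Psi(r)$, because $\Psi$ is an infimum of continuous functions. Therefore $\gamma(G)\to\Psi(r)=\Phi$, and the same argument applies to $\eta$. We have also obtained the parametrization
$$r=q+pe^{-u},\qquad\Psi(r)=e^{c-1}\Bigl(\frac qc+\frac p{u+c}\Bigr). \tag{6}$$

3) In Proposition III.2, take $u=u_*$ and $y=1/(1+u_*)$, and let $p\to0$. The limiting gap of $H$ is $p(1-e^{-u_*})$, while $1-\Phi=pu_*/(1+u_*)+O(p^2)$. Their ratio tends to $C_*$.

Finally, (6) and the first inequality in (3) give $\Psi(r)>r$, since $e^{c-1}>c$. If $r\to0$, then $u\to\infty$, $c\sim u^2e^{-u}$, and $q\sim c^2/u$. Hence $r\sim e^{-u}$ and $\Psi(r)\sim1/(eu)$. ∎

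## IV. Activity Driven Networks

In this section, we show that the pruning of [1] incurs no loss in the comparison of $\gamma$.

In the activity driven network [5], each node $i$ is activated independently with probability $a_i\in(0,1]$. Each activated node independently chooses a uniformly random set of $m$ other nodes, where $1\le m\le n-1$. Two nodes are adjacent in $G$ if at least one of them chooses the other.

The pruning $G''$ of [1] retains the edges chosen by a single activated node. If the set of activated nodes is $S\ne\emptyset$, then node $i\in S$ is retained with an arbitrary prescribed probability $\beta_{S,i}$, independently of the choices of neighbors. Let $b_i$ be the overall probability that $i$ is retained.

Put $T=2\Delta t$. Let $M_S$ be the expectation of $e^{-TL_G}$ when exactly the nodes of $S$ are activated, and write $M_i=M_{\{i\}}$. The bound of [1] is
$$\gamma_{\rm FS}=\gamma(G'')=1-\sum_ib_i+\lambda_{n-1}\Bigl(\sum_ib_iM_i\Bigr).$$
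(The entrywise formulas for $M_i$ in [1] contain misprints. We use the conditional expectation that they are meant to express.)

**Proposition IV.1.** *For all $n$, $m$, and $\Delta t$, we have $M_S\preceq M_i$ whenever $i\in S$.*

*Proof.* We may assume that $s=|S|\ge2$. If $m=n-1$, the network consists of the full star at $i$ and a network on $\mathcal V\setminus\{i\}$. The Laplacians of these two parts commute, and the claim follows. We therefore assume $m\le n-2$, and set
$$\rho=\frac m{n-1},\quad\sigma=1-\rho,\quad\varepsilon=\frac\sigma{n-2},\quad\phi=1-e^{-(m+1)T}.$$
Note that $n\rho+\sigma=m+1$ and $(m-1)/(n-2)=\rho-\varepsilon$. Writing $F_S=I-M_S$, we must show that $F_S\succeq F_{\{i\}}$.

*Step 1: symmetry.* The matrix $F_S$ annihilates $\mathbf 1_{\mathcal V}$ and commutes with all permutations preserving $S$. It therefore acts as a scalar on each of the following orthogonal subspaces, which together span the range of $\Pi$:

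- $\mathcal U_A$, the zero-sum vectors supported on $S$;
- $\mathcal U_I$, the zero-sum vectors supported outside $S$;
- $\mathcal U_C$, the span of $\Pi\mathbf 1_S$.

We call these scalars $f_A$, $f_I$, and $f_C$, and disregard any subspace that is zero.

A star with $m$ leaves has nonzero Laplacian eigenvalues $1$, with multiplicity $m-1$, and $m+1$. The diagonal entry of $I-e^{-TL}$ at its center is $\phi m/(m+1)$. Put $\xi=\Pi e_i/\|\Pi e_i\|$. Symmetry and a computation of the trace give
$$F_{\{i\}}=\nu\Pi+\kappa\,\xi\xi^\top,\qquad\kappa=f_1-\nu,$$
where
$$f_1=\frac{n\rho\,\phi}{m+1},\qquad\nu=(\rho-\varepsilon)(1-e^{-T})+\frac{\varepsilon\phi}{m+1}.$$
Bounding $1-e^{-T}$ by $\phi$, we obtain
$$\kappa\ge\phi\sigma\,\frac{m(n-1)}{(m+1)(n-2)}=\sigma f_1\frac{(n-1)^2}{n(n-2)}>0. \tag{7}$$

*Step 2: moment bounds.* We use a two-moment bound of Gauss–Radau type (cf. [16]). For a unit vector $x$ and a random Laplacian $L$, let $\mu=E[x^\top Lx]>0$ and $\theta=E[\|Lx\|^2]/\mu$. The function
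$$g(\lambda)=\frac{1-e^{-T\lambda}}\lambda=\int_0^Te^{-\tau\lambda}\,d\tau$$
is convex and decreasing. The expected spectral measure of $x$, weighted by $\lambda/\mu$, is a probability measure with mean $\theta$. Jensen's inequality thus gives
$$E[x^\top(I-e^{-TL})x]\ge\mu\,g(\theta)\ge\frac{\mu\,\phi}{\max(\theta,m+1)}. \tag{8}$$
We show in the appendix that, when the activated set is $S$,
$$\begin{aligned}
x\in\mathcal U_I:&\quad\mu=s\rho,&&\theta=2+\varepsilon+(s-2)\rho,\\
x\in\mathcal U_C:&\quad\mu=n\rho,&&\theta=m+1+(s-1)\varepsilon,\\
x\in\mathcal U_A:&\quad\mu=\rho(n+s\sigma),&&\theta\le(m+1)\mu/(n\rho).
\end{aligned}\tag{9}$$

On $\mathcal U_I$, we have $2\le\theta\le s(1+\varepsilon/2)$. The first inequality in (8) gives
$$f_I\ge\frac{\rho\,(1-e^{-2T})}{1+\varepsilon/2}\ge\Bigl(\rho-\frac\varepsilon2\Bigr)(1-e^{-2T})\ge\nu, \tag{10}$$
where the last step uses $\phi/(m+1)=g(m+1)\le g(2)$. On the other two subspaces, (8) and (9) give
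$$f_A\ge f_1,\qquad f_1-f_C\le\sigma f_1\frac{s-1}{(m+1)(n-2)}. \tag{11}$$

We also apply (8) to $x=e_i$ in each fixed realization. If $d_i\ge m$ is the degree of $i$, then $\mu=d_i$ and $\theta=d_i+1$, so the lower bound is $\phi d_i/(d_i+1)$. We have $d_i\ge m+1$ with probability at least $\rho\sigma$, since this is the probability that a given other activated node chooses $i$ without being chosen by $i$. As $\|\Pi e_i\|^2=(n-1)/n$, we conclude that
$$\xi^\top F_S\xi\ge f_1+\zeta,\qquad\zeta=\frac{\sigma f_1}{(n-1)(m+2)}. \tag{12}$$

*Step 3: comparison.* The vector $\xi$ lies in $\mathcal U_A\oplus\mathcal U_C$. By (10), it remains to compare the two matrices on this subspace. If $s=n$ or $f_C\ge f_1$, then $F_S\succeq f_1I\succeq F_{\{i\}}$ there by (11).

Suppose instead that $s\le n-1$ and $\delta=f_1-f_C>0$. The squared lengths of the components of $\xi$ in $\mathcal U_C$ and $\mathcal U_A$ are
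$$w=\frac{n-s}{s(n-1)},\qquad1-w=\frac{n(s-1)}{s(n-1)}.$$
By (12), $f_A\ge f_1+\delta'$, where $\delta'=(\zeta+w\delta)/(1-w)$. From (7) and (11), we obtain
$$\frac\delta{\kappa(1-w)}\le\frac s{(m+1)(n-1)},\qquad\frac{w\delta}\zeta\le\frac{(m+2)(n-s)(s-1)}{(m+1)\,s\,(n-2)}.$$
In particular, $\delta<\kappa$. Since $(n-s)(s-1)\le(n-1)^2/4$ and $n\ge3$, we also have
$$\frac{\delta\delta'}{\kappa\zeta}\le\frac1{m+1}\Bigl[\frac s{n-1}+\frac{m+2}{m+1}\cdot\frac{(n-s)(s-1)}{(n-1)(n-2)}\Bigr]\le\frac12\Bigl(1+\frac34\Bigr)<1.$$
Because $\zeta=(1-w)\delta'-w\delta$, the inequality $\delta\delta'\le\kappa\zeta$ rearranges to
$$\frac{1-w}{\kappa+\delta'}+\frac w{\kappa-\delta}\le\frac1\kappa.$$
For $x=x_A+x_C\in\mathcal U_A\oplus\mathcal U_C$, the Cauchy–Schwarz inequality now gives
$$\kappa(\xi^\top x)^2\le(\kappa+\delta')\|x_A\|^2+(\kappa-\delta)\|x_C\|^2\le x^\top(F_S-\nu\Pi)x.$$
This is the desired inequality. ∎

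Averaging over the activated set gives the second main result.

**Theorem IV.2.** *For every activity driven network, every choice of the probabilities $\beta_{S,i}$, and every $\Delta t>0$,*
$$E[e^{-2\Delta tL_G}]\preceq E[e^{-2\Delta tL_{G''}}].$$
*Hence $\gamma(G)\le\gamma_{\rm FS}$, and (1) holds with $\gamma_{\rm FS}$ in place of $\gamma(G)$.*

*Proof.* For $S\ne\emptyset$, Proposition IV.1 gives $M_S\preceq\sum_{i\in S}\beta_{S,i}M_i$. For $S=\emptyset$, both networks are empty. It remains to take the expectation over $S$. ∎

When many nodes are activated at once, the moments (9) give a stronger estimate.

**Corollary IV.3.** *Let $n\ge3$, and put $d=\frac m{n-1}\sum_ia_i$ and $h=d/(T^{-1}+3+d)$. For every $\Delta t>0$, the activity driven network satisfies $h\le1-\gamma(G)\le6h$.*

*Proof.* We have $g(\theta)\ge1/(T^{-1}+\theta)$. By (8) and (9), which hold for all $m$ and all $s\ge1$,
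$$f_I\ge\frac{s\rho}{T^{-1}+2+s\rho},\qquad f_A,\,f_C\ge\frac{n\rho}{T^{-1}+2+n\rho}.$$
Let $Y=\rho|S|$, so that $E[Y]=d$ and $E[Y^2]\le d^2+d$. By the Cauchy–Schwarz inequality,
$$1-\gamma(G)\ge E\Bigl[\frac Y{T^{-1}+2+Y}\Bigr]\ge\frac{d^2}{(T^{-1}+2)d+E[Y^2]}\ge h.$$

Conversely, a snapshot has at most $m|S|$ edges. Hence
$$\operatorname{tr}(I-e^{-TL_G})\le\min(\operatorname{rank}L_G,\,T\operatorname{tr}L_G)\le m|S|\min(1,2T).$$
Taking expectations gives $1-\gamma(G)\le\min(1,d,2Td)$. This is at most $6h$, because $1/h=1+3/d+1/(Td)$. ∎

The same trace estimate gives $1-\gamma_{\rm FS}\le m/(n-1)$. If $n$ grows while $m$, $\Delta t$, and the mean activity stay fixed, this gap tends to zero, whereas $h$ does not.

## V. Numerical Illustration

The table lists values of the optimal bound, evaluated from (5) and (6).

| $u$ | $r$ | $\Psi(r)$ | $\dfrac{1-r}{1-\Psi(r)}$ | $\dfrac{\log r}{\log\Psi(r)}$ |
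|---|---|---|---|---|
| 2 | 0.722 | 0.783 | 1.28 | 1.33 |
| 3 | 0.169 | 0.303 | 1.19 | 1.49 |
| 5 | 0.0125 | 0.0987 | 1.10 | 1.89 |
| 10 | $4.7\times10^{-5}$ | 0.0371 | 1.04 | 3.02 |

Suppose that the pruned network has root-mean-square rate $r$. The last column is then the supremum of the factors by which pruning can reduce the asymptotic number of periods needed per digit of accuracy. By Theorem III.3, this factor tends to infinity as $r\to0$, although the ratio of the gaps never exceeds $C_*$.

## VI. Conclusion

We have shown that memoryless pruning can accelerate consensus on undirected temporal networks with independent and identically distributed snapshots. We have determined the exact limit of this effect for both the eigenvalue estimate and the root-mean-square rate. For activity driven networks, we have proved that the bound of [1] needs no assumption on the switching period. We have not determined whether $\gamma$ is monotone in each activity rate, or whether $\eta(G)\le\eta(G'')$ always holds. Theorem III.3 gives both statements up to the factor $C_*$ in the gap.

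## Appendix

We prove (9) for $n\ge3$, $1\le m\le n-1$, and $s\ge1$, whenever the subspace concerned is nonzero. An activated node chooses one given node with probability $\rho$ and two given nodes with probability $\rho(\rho-\varepsilon)$. By symmetry, it suffices to treat one vector in each subspace.

*The subspace $\mathcal U_I$.* Let $x=(e_j-e_k)/\sqrt2$ with $j,k\notin S$. These nodes are not adjacent, and their degrees are binomial with parameters $s$ and $\rho$. Thus $\mu=s\rho$. The expected number of neighbors of $j$ that are not neighbors of $k$ is $s\rho(1-\rho+\varepsilon)$. Adding $E[d_j^2]$ gives
$$E\|Lx\|^2=s\rho+s(s-1)\rho^2+s\rho(1-\rho+\varepsilon)=\mu\,[2+\varepsilon+(s-2)\rho].$$

*The subspace $\mathcal U_C$.* The $j$th entry of $L\mathbf 1_S$ is, up to sign, the number of edges at $j$ that join $S$ to its complement. Hence $E[\mathbf 1_S^\top L\mathbf 1_S]=s(n-s)\rho$, and
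$$E\|L\mathbf 1_S\|^2=s(n-s)\rho\,\bigl[2+(n-s-1)(\rho-\varepsilon)+(s-1)\rho\bigr].$$
The bracket equals $m+1+(s-1)\varepsilon$. Dividing by $\|\Pi\mathbf 1_S\|^2=s(n-s)/n$ gives the claim.

*The subspace $\mathcal U_A$.* Let $x=(e_j-e_k)/\sqrt2$ with $j,k\in S$. Let $A$ be the adjacency matrix, and put $D=2A_{jk}+\sum_{l\ne j,k}A_{jl}$. Then $\mu=E[D]=\rho(n+s\sigma)$, and $E\|Lx\|^2=\mu^2+V$, where
$$V=\operatorname{Var}D+\frac12\sum_{l\ne j,k}\operatorname{Var}(A_{lj}-A_{lk}).$$

An edge indicator has variance $\rho\sigma$ if exactly one endpoint is in $S$, and $\rho\sigma^2(1+\sigma)$ if both are. Put $\pi_l=\sigma$ for $l\in S$ and $\pi_l=1$ otherwise. Consider two edges with a common endpoint and distinct other endpoints $l,l'$. Their indicators have covariance $-\rho\varepsilon\,\pi_l\pi_{l'}$ if the common endpoint is in $S$, and zero otherwise. Summing these terms gives
$$\begin{aligned}
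\frac V{\rho\sigma}&=2(n-s)+2s\sigma(1+\sigma)-\frac{(n-s\rho)^2-(n-s)-2s\sigma^2}{n-2}\\
&=n-1+2s\sigma^2+\frac{(s-2)(1-s\rho^2)}{n-2}\\
&\le n+2s\sigma\le\frac{(n+s\sigma)^2}n .
\end{aligned}$$
(If $\sigma=0$, then $V=0$.) Thus $V\le\sigma\mu^2/(n\rho)$, and
$$\theta=\mu+\frac V\mu\le\mu\,\frac{n\rho+\sigma}{n\rho}=\frac{(m+1)\mu}{n\rho}.$$

## References

[1] M. Ogura, J. Tagawa, and N. Masuda, "Distributed agreement on activity driven networks," *Proc. American Control Conference*, 2018. arXiv:1801.07412.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[3] Y. Hatano and M. Mesbahi, "Agreement over random networks," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[4] M. T. Hale and M. Egerstedt, "Convergence rate estimates for consensus over random graphs," arXiv:1610.06863.

[5] N. Perra, B. Gonçalves, R. Pastor-Satorras, and A. Vespignani, "Activity driven modeling of time varying networks," *Sci. Rep.*, vol. 2, 2012.

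[6] N. Masuda, K. Klemm, and V. M. Eguíluz, "Temporal networks: Slowing down diffusion by long lasting interactions," *Phys. Rev. Lett.*, vol. 111, 2013.

[7] L. Zino, A. Rizzo, and M. Porfiri, "Consensus over activity-driven networks," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[8] J. Hasanyan, L. Zino, D. A. Burbano Lombana, A. Rizzo, and M. Porfiri, "Leader–follower consensus on activity-driven networks," *Proc. R. Soc. A*, vol. 476, 2020.

[9] R. Jeter, A. Boateng, M. Porfiri, and I. Belykh, "Rate-selective synchronization in switching networks: When timing meets structure," arXiv:2611.03355.

[10] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Stat. Phys.*, vol. 145, 2011.

[11] R. Lyons and G. White, "Monotonicity for continuous-time random walks," *Ann. Probab.*, vol. 51, 2023.

[12] Y. Ameur, S. Kaijser, and S. Silvestrov, "Interpolation classes and matrix monotone functions," *J. Operator Theory*, vol. 57, 2007.

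[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[14] F. Fagnani and S. Zampieri, "Randomized consensus algorithms over large scale networks," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[15] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[16] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
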